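# COAP training can erase a class in one-hidden-layer networks of any width

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Bartolomeis, Clarysse, Yang and Sanyal observed that certified training with the convex outer adversarial polytope (COAP) is less accurate, less robust and less fair than adversarial training. They proved a gap for one neuron, one gradient step and a large perturbation budget. We ask how large the gap can be at the optimum of the population objective, for one-hidden-layer ReLU networks and perturbations along one signal direction. We construct a planar distribution with $\Theta(K)$ stripes and any fixed class imbalance. For every fixed positive budget $\epsilon$ below the margin and large $K$, width $O(K\log^9K)$ suffices for zero robust error. Yet every near-minimiser of the COAP objective, of any width, misclassifies almost all of the minority class. The optimal single-neuron relaxation fails in the same way up to width $\exp(c\epsilon K)$. For budgets up to half the margin, this exponent is tight up to a constant factor. The upper bound follows from a general construction: under these perturbations, interval bounds can certify any two compact, robustly separable classes with one hidden layer.

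## 1 Introduction

A robust classifier must keep its prediction under small changes of the input. Adversarial training (AT) [8] pursues this goal by minimising the worst-case loss. Certified defences such as COAP [16] and interval bound propagation (IBP) [6, 12] minimise an upper bound on that loss, obtained by relaxing each ReLU separately.

De Bartolomeis et al. [4] showed experimentally that certified defences pay for their guarantees in accuracy, robustness and fairness. In their most extreme experiments, the accuracy on one class drops to zero. To study the effect, they derived COAP for one hidden layer and *signal-directed* perturbations, which move the input along the coordinate that carries the label. Their Theorem 4.2 shows that COAP has higher robust risk than AT. It concerns one neuron after one gradient step, in high dimension, with a budget above two thirds of the margin, and it does not quantify the gap.

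This leaves open whether more neurons or better optimisation would remove the gap. We show that they need not, for the same architecture and threat model. Our contributions are the following.

- In Section 2, we define a planar distribution of zigzag stripes. In Section 3, we explain informally why relaxed neurons cannot fit it.
- In Section 4.1, we prove that near-minimisers of the population COAP objective on this distribution predict the majority class on almost all inputs. This holds for every width and every fixed positive budget below the margin, as the number of stripes grows. AT succeeds at near-linear width.
- In Section 4.2, we show that the optimal single-neuron relaxation and IBP have no such width-independent obstruction on compact, robustly separable classes. On the stripes, they need width $\exp(\Theta(\epsilon K))$ for zero certified error, for fixed budgets up to half the margin.

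### 1.1 Related work

**The cost of certified training** Our setting and fairness metric are taken from [4]. A follow-up [5] relates the gap empirically to the budget, the margin and the number of unstable neurons. In our lower bound, unstable neurons are the only source of the gap.

**Limits of convex relaxations** Salman et al. [14] exhibit a tightness barrier for verifying given networks. Baader et al. [2] prove that no ReLU encoding of the bivariate maximum is analysed exactly by single-neuron relaxations, and Mao et al. [9] prove that multi-neuron relaxations are incomplete. Chiu et al. [3] identify a dimension-dependent looseness for $\ell_2$ balls. These results do not prevent training from finding another accurate network whose sign is certified. Our lower bound covers all choices of weights and controls the actual predictions of the trained model.

The closest result is by Mirman et al. [11]. They show that IBP cannot certify a one-hidden-layer network on many alternating points of a line, if the network outputs exactly the labels $\pm1$ there. We make no interpolation assumption, and Theorem 4.4 shows that theirs cannot be dropped. With more hidden layers, IBP-certified networks are universal approximators [1, 15].

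**The paradox of certified training** IBP often trains better models than relaxations that are usually tighter. Jovanović et al. [7] trace this to difficulties of optimisation. Our example separates IBP from COAP under perfect optimisation, although only at exponential width.

**Techniques** The link between shallow ReLU networks and line integrals is known from work on their representation cost [13]. Our construction for IBP adapts the sequential learning idea of Marchand et al. [10]: cut off one monochromatic piece of the data at a time, and give the pieces geometrically separated output weights.

## 2 Setting: shallow networks and zigzag stripes

**Network and threat model** Throughout, a *network* of width $m$ is a function

$$f(x)=b+\sum_{i=1}^m a_i\operatorname{ReLU}(\hat z_i(x)),\qquad \hat z_i(x)=w_i^\top x+b_i,$$

with unrestricted real parameters. The adversary chooses a point of $\mathcal B_\epsilon(x)=\{x+\delta e_1:|\delta|\le\epsilon\}$. The exact pre-activation bounds are $\ell_i=\hat z_i(x)-\epsilon|w_{i1}|$ and $u_i=\hat z_i(x)+\epsilon|w_{i1}|$. Neuron $i$ is *unstable* if $\ell_i<0<u_i$, and we then put $\lambda_i=u_i/(u_i-\ell_i)$.

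**Training objectives** For $y\in\{\pm1\}$, each method defines a margin $J(x,y)$. It is the minimum of $y(b+\sum_ia_iz_i)$ over $x'\in\mathcal B_\epsilon(x)$ and over all $z$ allowed by the table, where $\hat z_i=\hat z_i(x')$.

| Method | Unstable neuron | Stable neuron |
|---|---|---|
| AT | $z_i=\operatorname{ReLU}(\hat z_i)$ | exact |
| LP | $\operatorname{ReLU}(\hat z_i)\le z_i\le\lambda_i(\hat z_i-\ell_i)$ | exact |
| COAP | $\lambda_i\hat z_i\le z_i\le\lambda_i(\hat z_i-\ell_i)$ | exact |
| IBP | $\operatorname{ReLU}(\ell_i)\le z_i\le\operatorname{ReLU}(u_i)$ | same interval |

LP is the optimal single-neuron relaxation, that is, the linear program whose dual appears in [4, Theorem 4.1]. COAP evaluates this dual at the standard feasible point used for training in [4, 16]; see [7] for the equivalent form above. We have $J^{\rm AT}\ge J^{\rm LP}\ge\max(J^{\rm COAP},J^{\rm IBP})$. The population objective of each method is

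$$\mathcal L(f)=\mathbb E[\operatorname{ce}(J(x,y))],\qquad \operatorname{ce}(v)=\log(1+e^{-v}).$$

The *robust error* is $\mathbb P[J^{\rm AT}\le0]$. The *certified error* of a relaxation is $\mathbb P[J\le0]$.

**Fairness** Let $\mathbf R$ be the standard error and $\mathbf R^y$ the standard error on class $y$. The *accuracy discrepancy* is $(\max_y\mathbf R^y-\mathbf R)/(1-\mathbf R)$. Its worst possible value is $1$.

**Data** Let $K$ be a large integer, $L=\lceil\log K\rceil$ and $A=L^8$. Let $\psi:\mathbb R\to\mathbb R$ be continuous, with $\psi(0)=0$ and

$$\psi'=2L\cdot(k\bmod L)\quad\text{on the band }(k-\tfrac12,k+\tfrac12),\quad k\in\mathbb Z.$$

Then $\psi$ is $2L^2$-Lipschitz and $\psi\bmod2$ has period $L$. On each of the bands $k=\pm A$, it is constant and equal to an even integer.

Given $p\in(\frac12,1)$, we sample from the distribution $\mathcal D_K$ as follows.

1. Draw $y=+1$ with probability $p$, and $y=-1$ otherwise.
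2. Independently, draw $s$ uniformly from $[-A-\frac12,A+\frac12]$.
3. Draw $t$ uniformly from the $K$ points of $[-K,K)$ with $\cos(\pi(t-\psi(s)))=y$.
4. Set $x=(t,L^3s,\tilde x)$, where $\tilde x\in\mathbb R^{d-2}$ is arbitrary independent noise. We allow $d=2$.

The classes lie on alternating stripes at horizontal distance $1$, so the margin along $e_1$ is $\frac12$. The label is independent of $(x_2,\dots,x_d)$, and the normals of the stripes are within angle $2/L$ of $e_1$. In this sense, $e_1$ is the signal direction.

The best constant network is $b^\star=\log\frac p{1-p}>0$. Its objective under every method is the entropy $H(p)=-p\log p-(1-p)\log(1-p)$.

## 3 Intuition: what a neuron gains and what it pays

This section is informal, and the proofs do not rely on it.

**Gains cancel, while relaxation errors add up** A neuron bends along a line. Its correlation with the alternating labels is an oscillating integral along that line. The stripes take $L$ different directions, so no line follows them for long, and this integral is small. Every stripe crossed by the line also contains points at which the neuron is unstable. The resulting relaxation errors all have the same sign. AT can combine many weakly correlated neurons, whereas under a relaxation each of them costs more than it gains.

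**The boundary decides the width** The exception is a line that cuts a small piece off the data. We therefore reweight the data by an envelope whose boundary bends slowly. Under horizontal perturbations, the slope of this boundary can safely change by a factor $1+c\epsilon$ per stripe. Over $\Theta(K)$ stripes it falls to $e^{-\Theta(\epsilon K)}$. The remaining useful lines must then pass exponentially close to the top or bottom of the envelope. Unless the network has exponentially many lines, we can place these two points away from all of them.

**COAP has no exceptional lines** The COAP lower bound on an unstable ReLU can be negative, so a neuron also pays on the class that it helps. With a suitable envelope, this additional cost rules out every line.

## 4 Theoretical results for signal-directed perturbations

### 4.1 Relaxations hurt accuracy and fairness at the optimum

Our main theorem says that no network does appreciably better than the constant $b^\star$, and that predicting the minority class makes it worse.

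**Theorem 4.1.** *There is an absolute constant $c_0>0$, and for each $p\in(\frac12,1)$ a constant $c_p>0$, such that the following holds. Let $\epsilon\in(0,\frac12)$ and $K\ge K_0(\epsilon)$, and consider one-hidden-layer networks on $\mathcal D_K$.*

*(a) Every network $f$, of any width, satisfies*

$$\mathcal L^{\rm COAP}(f)\ \ge\ H(p)+c_p\,\mathbb P[f(x)\le0]-\frac4{\log^8K}.\tag{1}$$

*(b) Every network of width at most $\exp(c_0\epsilon K)$ satisfies (1) with $\mathcal L^{\rm LP}$ in place of $\mathcal L^{\rm COAP}$.*

Part (b) extends to every method whose margin is at most $J^{\rm LP}$, including IBP and CROWN-IBP [17]. The proof is in Appendices A and B. In contrast, a small robust network exists (Appendix C.1).

**Proposition 4.2.** *For $\epsilon\in(0,\frac12)$ and $K\ge K_0(\epsilon)$, some network of width $O(K\log^9K)$ satisfies $yf(x')\ge1$ for all $(x,y)$ in the support of $\mathcal D_K$ and all $\|x'-x\|_\infty\le\epsilon$.*

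Call a sequence of networks $f_K$ *near-minimisers* if their objective on $\mathcal D_K$ is within $o(1)$ of the infimum at their width.

**Corollary 4.3.** *Fix $p\in(\frac12,1)$ and $\epsilon\in(0,\frac12)$, and let $K\to\infty$.*

*(a) For COAP near-minimisers of any width, and for LP near-minimisers of width at most $\exp(c_0\epsilon K)$, the standard error tends to $1-p$ and the accuracy discrepancy tends to $1$.*

*(b) For AT near-minimisers of at least the width in Proposition 4.2, the robust error and the accuracy discrepancy tend to $0$.*

*Proof.* In (a), the objective is at most $H(p)+o(1)$, so (1) gives $\mathbb P[f_K\le0]\to0$. Hence $\mathbf R^{+1}\to0$ and $\mathbf R^{-1}\to1$. In (b), scaling the network of Proposition 4.2 shows that the infimum is zero. The robust error is at most $\mathcal L^{\rm AT}/\log2$. ∎

Since $p$ can be arbitrarily close to $\frac12$, the gap in error can be arbitrarily close to $\frac12$. The gap in fairness is the largest possible. A change of distribution from [4] is necessary for such a result: a single stable neuron certifies their linearly separable data.

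Theorem 4.1 and Corollary 4.3 also hold for $\ell_2$ and $\ell_\infty$ balls of radius $\epsilon$. Proposition 4.2 already covers these balls, and the threat model enters the lower bound only through Lemma A.1.

### 4.2 Exponential width repairs the optimal relaxation

The width restriction in Theorem 4.1(b) cannot be removed by choosing a different pair of compact, robustly separable classes (Appendix C.2).

**Theorem 4.4.** *Let $\epsilon>0$, and let $X_{+1},X_{-1}\subset\mathbb R^d$ be compact, with $\mathcal B_\epsilon(x)\cap\mathcal B_\epsilon(x')=\emptyset$ for all $x\in X_{+1}$ and $x'\in X_{-1}$. Then some one-hidden-layer network satisfies $J^{\rm IBP}(x,y)\ge1$ for all $x\in X_y$ and both labels $y$.*

*For $\mathcal D_K$ with fixed $\epsilon\in(0,\frac12)$, width $\exp\big((4\operatorname{artanh}(2\epsilon)+o(1))K\big)$ suffices.*

If a network has zero certified error, scaling its output sends its objective to zero. Theorems 4.1 and 4.4 therefore give the following picture for fixed $\epsilon\in(0,\frac14]$ and large $K$.

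| Method | Smallest width with $J>0$ almost surely on $\mathcal D_K$ |
|---|---|
| AT | $O(K\log^9K)$ |
| LP and IBP | between $\exp(c_0\epsilon K)$ and $\exp(9\epsilon K)$ |
| COAP | no finite width |

## 5 Conclusions

With one hidden layer and one perturbation direction, COAP can lose almost an entire class despite unlimited data, unlimited width and perfect optimisation. Solving the linear program exactly removes this obstruction, but on our example only at exponential width.

These results concern a constructed distribution and the population cross-entropy objective. They make no claim about deeper networks, and we have not optimised $K_0(\epsilon)$. The exact constant in the exponent remains open.

## A From networks to lines

Conditioning on $\tilde x$ only changes the biases $b_i$. It therefore suffices to prove (1) for $d=2$ and then integrate over $\tilde x$. We use the coordinates $(t,s)$.

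A *line* is a graph $t=\tau(s)=\alpha s+\beta$. A neuron with $w_{i1}\neq0$ has pre-activation $w_{i1}(t-\tau_i(s))$ for a unique line $\tau_i$. Unless called absolute, the constants $c,C>0$ may depend on $\epsilon$. We always assume that $K$ is large in terms of $\epsilon$.

### A.1 The relaxation gap

Define

$$\Lambda(v)=(1-|v|)_+,\qquad T(v)=\frac{|v|(\epsilon-|v|)_+}{2\epsilon},\qquad\text{so that}\quad\int_{\epsilon/2}^{\epsilon}T=\frac{\epsilon^2}{24}.$$

**Lemma A.1.** *We have $J(x,y)\le yf(x)-G(x,y)$, where $G=\sum_i|a_iw_{i1}|\,T(t-\tau_i(s))$. For COAP, the sum runs over all neurons with $w_{i1}\ne0$. For LP, it runs over those that also have $ya_i<0$.*

*Proof.* Take $x'=x$. For an unstable neuron, put $\hat z=\hat z_i(x)$ and $\rho=\epsilon|w_{i1}|$. Then

$$\lambda_i(\hat z-\ell_i)-\operatorname{ReLU}(\hat z)=\frac{\rho-|\hat z|}2,\qquad \operatorname{ReLU}(\hat z)-\lambda_i\hat z=\frac{|\hat z|(\rho-|\hat z|)}{2\rho}.$$

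Both quantities are at least $|w_{i1}|T(t-\tau_i(s))$. Give $z_i$ its largest feasible value if $ya_i<0$, and its smallest otherwise. ∎

For an $\ell_2$ or $\ell_\infty$ ball, the half-width $\rho$ is at least $\epsilon|w_{i1}|$. Both quantities increase with $\rho$, so the lemma remains valid.

### A.2 Envelopes

An *envelope* is a measurable $q:\mathbb R^2\to[0,1]$ that vanishes unless $|t|\le K-2$ and $|s|\le A+\frac12$. It defines weights

$$\omega(t,s)=\tfrac14\big(q(t-1,s)+2q(t,s)+q(t+1,s)\big)\in[0,1].$$

The stripe $t_j=t_j(s)=\psi(s)+j$ has label $(-1)^j$. For a line $\tau$ and a sign $\sigma$, set

$$\operatorname{Cor}(q)=\int\sum_{j\in\mathbb Z}(-1)^jq(t_j,s)\,\Lambda(t_j-\tau(s))\,ds,$$

$$\operatorname{Gap}_\sigma(q)=\int\sum_{j:(-1)^j=\sigma}\big[q(t_j-1,s)+q(t_j+1,s)\big]\,T(t_j-\tau(s))\,ds.$$

The *slacks* of $q$ on the line are

$$S_\sigma=\operatorname{Gap}_\sigma-2|\operatorname{Cor}|,\qquad S_*=\operatorname{Gap}_++\operatorname{Gap}_--2|\operatorname{Cor}|.$$

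They are superadditive and positively homogeneous in $q$, and $S_*\ge S_\sigma$. Write $\mathbb E_\sigma$ for the expectation given $y=\sigma$. Appendix B proves the following.

**Proposition A.2.** *(a) There is an envelope with $S_*\ge0$ on every line.*

*(b) For any set of at most $\exp(c_0\epsilon K)$ lines, there is an envelope with $S_+,S_-\ge0$ on each of them.*

*In both cases, $\mathbb E_\sigma\omega\ge1-2/A$ for both signs $\sigma$.*

### A.3 Proof of Theorem 4.1

For COAP, take the envelope of Proposition A.2(a). For LP, apply part (b) to the lines of $f$.

Let $Z=K(2A+1)$. For any continuous $g$, summation by parts gives

$$\mathbb E_+[\omega g]-\mathbb E_-[\omega g]=-\frac1{4Z}\int\sum_j(-1)^jq(t_j,s)\big[g(t_j+1,s)-2g(t_j,s)+g(t_j-1,s)\big]ds.$$

This vanishes when $g$ does not depend on $t$. In particular, $\mathbb E_+\omega=\mathbb E_-\omega=:\bar\omega$.

For a neuron with line $\tau_i$, the bracket equals $|w_{i1}|\Lambda(t_j-\tau_i(s))$. The right-hand side is then $-|w_{i1}|\operatorname{Cor}(q)/(4Z)$. Moreover, $\mathbb E_\sigma[\omega\,T(t-\tau_i(s))]\ge\operatorname{Gap}_\sigma(q)/(4Z)$. Summing the slack inequalities over the neurons yields

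$$\big|\mathbb E_+[\omega f]-\mathbb E_-[\omega f]\big|\le\tfrac12\big(\mathbb E_+[\omega G]+\mathbb E_-[\omega G]\big).\tag{2}$$

Next, expand the loss around $yb^\star$:

$$\operatorname{ce}(V)=\operatorname{ce}(yb^\star)-\nu_y(V-yb^\star)+\operatorname{Br}_y(V),\qquad \nu_{+1}=1-p,\quad\nu_{-1}=p.$$

The remainder $\operatorname{Br}_y$ is convex, nonnegative, and zero only at $yb^\star$. Put $V=yf-G$. Lemma A.1 gives $\operatorname{ce}(J)\ge\omega\operatorname{ce}(V)$. Since $\mathbb P(y)\nu_y=p(1-p)$ for both labels,

$$\mathcal L(f)\ge\bar\omega H(p)-p(1-p)\big(\mathbb E_+[\omega f]-\mathbb E_-[\omega f]\big)+\mathbb E\big[\omega(\nu_yG+\operatorname{Br}_y(V))\big].$$

By (2), it follows that

$$\mathcal L(f)\ge\bar\omega H(p)+\mathbb E\big[\omega(\tfrac12\nu_yG+\operatorname{Br}_y(V))\big].$$

Suppose that $f(x)\le0$. If $y=+1$, then $V\le0$. If $y=-1$, then $V\ge-G$, so either $G\ge b^\star/2$ or $V\ge-b^\star/2$. In every case, $\frac12\nu_yG+\operatorname{Br}_y(V)\ge c_p$ for some $c_p\in(0,1]$ depending only on $p$. Therefore

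$$\mathcal L(f)\ge H(p)+c_p\,\mathbb P[f\le0]-2(1-\bar\omega).$$

Finally, $1-\bar\omega\le2/A\le2/\log^8K$. ∎

## B Construction of the envelopes

Each envelope consists of a bulk and two caps. Put $B=K/4$. We distinguish two kinds of lines.

- A line is *flat* if its part with $|t|\le K$ lies in one of the strips $|s-A|\le\frac1{16}$ or $|s+A|\le\frac1{16}$.
- A line is *deep* if it contains a point with $|t|\le B+2$ and $A-\frac14\le|s|\le A-\frac18$.

No line is both flat and deep.

### B.1 The bulk

Let $\chi(v)=\min(1,v_+)$ and

$$W(s)=K-2+A\log(1-s^2/A^2),\qquad q_0(t,s)=\chi(W(s)-|t|),$$

with $W=-\infty$ for $|s|\ge A$. For a line $\tau$, the function $D=W-|\tau|$ is concave. Hence $E=\{s:D(s)\ge-1-\epsilon/4\}$ is an interval.

**Lemma B.1.** *On every line, $S_\sigma(q_0)\ge c|E|-CL^3/(1+|\alpha|)$.*

*Proof.* For $\iota\in\{\pm1\}$, define $U(\theta,s)$ as the integrand of $\operatorname{Gap}_\sigma+2\iota\operatorname{Cor}$, with each $t_j$ replaced by $\tau(s)+\theta+j$. With $\theta(s)=\psi(s)-\tau(s)$, we have

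$$S_\sigma(q_0)=\min_\iota\int U(\theta(s),s)\,ds.$$

The function $U$ has period $2$ in $\theta$, and $|U|\le3$. For $s\notin E$, the correlation term vanishes and $U\ge0$. It suffices to bound the integral over $E$.

*The mean.* The correlation term changes sign under $\theta\mapsto\theta+1$. Hence the mean of $U$ over $\theta$ is

$$\bar U(s)=\frac12\int T(v)\big[q_0(\tau(s)+v-1,s)+q_0(\tau(s)+v+1,s)\big]dv\ge0.$$

Let $s\in E$. If $\tau(s)\ge2$, the first term in the bracket is at least $\epsilon/4$ for $v\in[-\epsilon,-\epsilon/2]$. Thus $\bar U(s)\ge\epsilon^3/192$. The case $\tau(s)\le-2$ is symmetric. If $|\tau(s)|<2$ and $|s|\le A-1$, both terms equal $1$ on the support of $T$, and the same bound holds. The remaining $s$ have measure at most $2\min(1,4/|\alpha|)$. Consequently,

$$\int_E\bar U\ge\frac{\epsilon^3}{192}|E|-\frac C{1+|\alpha|}.\tag{3}$$

*Equidistribution.* Set $h=L$ if $|\alpha|\le4L^2$, and $h=L/|\alpha|$ otherwise. Then $h\le5L^3/(1+|\alpha|)$. Let $g$ have period $2$, mean zero and $|g|\le6$. We claim that every interval $I$ of length $h$ satisfies

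$$\Big|\int_Ig(\theta(s))\,ds\Big|\le48h/L.\tag{4}$$

A piece of $I$ on which $\theta$ has constant slope $\mu\neq0$ contributes at most $12/|\mu|$.

Suppose that $|\alpha|\le4L^2$. At most one of the $L$ slopes of $\psi$ is at distance less than $L$ from $\alpha$. That slope occupies length $1$ in $I$ and contributes at most $6$. There are at most $L+1$ other pieces, each contributing at most $12/L$.

If $|\alpha|>4L^2$, then $I$ has at most two pieces, both with $|\mu|\ge|\alpha|/2$. This proves (4).

*Freezing the envelope.* The function $U(\theta,s)$ depends on $s$ only through the values

$$\chi\big(\min\{W(s)-\tau(s)-v,\ W(s)+\tau(s)+v\}\big),\qquad|v|\le2.$$

These values are unchanged if we clip $W-\tau$ and $W+\tau$ to $[-2,3]$. Each clipped function is unimodal, so its total variation is at most $10$.

Split $E$ into intervals of length $h$ and one shorter remainder. The oscillations $\sup_\theta\sup_{s,s'\in I}|U(\theta,s)-U(\theta,s')|$ of these intervals sum to at most $60$. On each full interval, fix a point $s_I$ and apply (4) to $U(\cdot,s_I)-\bar U(s_I)$. We obtain

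$$\int_EU(\theta(s),s)\,ds\ge\int_E\bar U-48|E|/L-Ch.$$

Together with (3), this proves the lemma for large $L$. ∎

**Lemma B.2.** *If a line is not flat and $\max D\ge-1$, then $(1+|\alpha|)|E|\ge\sqrt\epsilon\,L^4/4$.*

*Proof.* Let $s^*$ maximise $D$, and put $z=A-|s^*|$. Direct differentiation gives $|s^*|/z\le|W'(s^*)|\le A/z$. Optimality gives $|\alpha|\ge|W'(s^*)|$, so

$$1+|\alpha|\ge A/z.\tag{5}$$

Suppose that $W(s^*)\le K/2$. Then $z\le Ae^{-(K/2-2)/A}\le K^{-2}$, so $|\alpha|\ge K^2$. Also $|\tau(s^*)|\le W(s^*)+1\le K$. Every point of the line with $|t|\le K$ then has $|s-s^*|\le2/K$, so the line is flat. We conclude that $W(s^*)>K/2$.

Put $r=\frac z4\sqrt{\epsilon/A}$. For $|s-s^*|\le r$, we have $|W'|\le2A/z$ and $|W''|\le8A/z^2$. On this interval, therefore, $W\ge K/4$, and $W$ is within $\epsilon/4$ of its tangent at $s^*$.

If $\tau(s^*)>0$, then $\alpha=W'(s^*)$, so $W-\tau\ge-1-\epsilon/4$ on the interval. At any of its points where $\tau<0$, we have $|\tau|\le|\alpha|r\le\sqrt A$ and hence $D\ge0$. Thus $|E|\ge r$. The case $\tau(s^*)<0$ is symmetric.

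If $\tau(s^*)=0$, then $D\ge0$ within distance $\min\{r,K/(4+4|\alpha|)\}$ of $s^*$.

In all cases, (5) gives $(1+|\alpha|)|E|\ge\min\{\sqrt{\epsilon A}/4,K/4\}=\sqrt\epsilon\,L^4/4$. ∎

If $\max D<-1$, then $\operatorname{Cor}(q_0)=0$. A deep line has $\max D\ge0$, because $W\ge K-2-A\log(8A)$ on $|s|\le A-\frac18$. The two lemmas therefore give

$$(1+|\alpha|)\,S_\sigma(q_0)\ \ge\ \begin{cases}-CL^3&\text{on flat lines,}\\ 1&\text{on deep lines,}\\ 0&\text{on all other lines.}\end{cases}\tag{6}$$

### B.2 The caps

The top cap is $q_1(t,s)=g(t,s)\mathbf 1\{s\ge A-\frac14\}$, where

$$g(t,s)=\begin{cases}(1-t^2/B^2)_+^n\,(s_1-s)_+^n&\text{for COAP,}\\[2pt] \big(s_1-s-\varphi(t)\big)_+^4&\text{for LP,}\end{cases}\qquad\varphi(t)=\frac{\cosh\kappa t}{\cosh\kappa B}.$$

Here $s_1\in[A+\frac14,A+\frac12]$, the integer $n=n(\epsilon)$ is large, and $\kappa=c_1\epsilon$ for a small absolute constant $c_1\le1/256$.

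Both caps take values in $[0,1]$ and vanish for $|t|\ge B$. They lie in the top band, where the stripes are $t=j\in\mathbb Z$ with labels $(-1)^j$. The bottom cap is $q_2(t,s)=q_1(t,-s)$. The bottom band has the same stripes, so every estimate below also holds for $q_2$ after reflection.

For $\alpha\ne0$, let $s(t)$ be the inverse of $\tau$. A change of variables gives

$$|\alpha|\operatorname{Cor}(q_1)=\int\Lambda(v)\sum_j(-1)^jq_1(j,s(j+v))\,dv.\tag{7}$$

For each $v$, the sequence $q_1(j,s(j+v))$ is log-concave and finitely supported. The alternating sum of such a sequence is at most half its total variation in absolute value, and hence at most its maximum. Also $|\operatorname{Cor}(q_1)|\le1$ directly from the definition. Thus, on every line,

$$|\operatorname{Cor}(q_1)|\le2/(1+|\alpha|).\tag{8}$$

Call a line *high* if it is not deep and meets the rectangle $|t|\le B+2$, $A-\frac14\le s\le A+\frac12$. A line that is neither deep nor high has $\operatorname{Cor}(q_1)=0$.

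A high line has $\alpha\ne0$ and $s(t)>A-\frac18$ for all $|t|\le B+2$. We may therefore replace $q_1$ by $g$ when computing its slacks. After reflecting $t\mapsto-t$ if necessary, we can write

$$s_1-s(t)=\mu(t-t_0),\qquad\mu=1/|\alpha|.$$

Keep only the part of $\operatorname{Gap}_\sigma$ in which the line passes between $\epsilon/2$ and $\epsilon$ to the right of stripe $j+1$. Since $g$ is nonincreasing in $s$,

$$|\alpha|\operatorname{Gap}_\sigma(q_1)\ge\frac{\epsilon^2}{24}\sum_{j:(-1)^j=-\sigma}g\big(j,s(j+1+\epsilon/2)\big).\tag{9}$$

**Lemma B.3.** *The COAP cap satisfies $4|\operatorname{Cor}|\le\operatorname{Gap}_++\operatorname{Gap}_-$ on every high line.*

*Proof.* Let $Q(t)=(1-t^2/B^2)_+^n$ and $P(t)=Q(t)(t+1-t_0)_+^n$. Let $j^*$ maximise $P$ over the integers, and put $M=P(j^*)$. Bounding the alternating sums in (7) by their largest terms gives $|\alpha||\operatorname{Cor}|\le\mu^nM$.

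We may assume $M>0$. By (9), it suffices to show that

$$\Sigma:=\sum_jQ(j)(j+1+\epsilon/2-t_0)_+^n\ge96M/\epsilon^2.$$

If $j^*+1-t_0\le n^{3/4}$, the term $j^*$ alone gives $\Sigma\ge\big(1+\frac\epsilon2n^{-3/4}\big)^nM$.

Otherwise, let $t^*$ maximise $P$ over the reals. Strict log-concavity gives $|t^*-j^*|<1$, and stationarity gives

$$\frac1{B+t^*}+\frac1{t^*+1-t_0}=\frac1{B-t^*}.$$

Hence $t^*>0$. Once $B\ge n$, all three denominators are at least $(n^{3/4}-1)/2$. For large $n$, they remain above $n^{3/4}/3$ on $|t-t^*|\le n^{1/4}$. There $|(\log P)''|\le27n^{-1/2}$, so $P\ge e^{-14}M$. Thus $\Sigma\ge e^{-14}n^{1/4}M$.

Both bounds exceed $96M/\epsilon^2$ when $n$ is large in terms of $\epsilon$. ∎

**Lemma B.4.** *The LP cap satisfies $4|\operatorname{Cor}|\le\operatorname{Gap}_\sigma$, for both signs $\sigma$, on every high line with $|s(0)-s_1|>16e^{-\kappa B}$.*

*Proof.* Let $F(t)=t-t_0-\varphi(t)/\mu$, so that $g(j,s(j+v))=\mu^4(F(j)+v)_+^4$. The function $F$ is concave. It is maximised at the point $t^*>0$ with $\varphi'(t^*)=\mu$. If $F(t^*)\le-1$, then $\operatorname{Cor}=0$. Otherwise, define

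$$\tilde F=F+1+\tfrac\epsilon2,\quad Y=\tilde F(t^*)>\tfrac\epsilon2,\quad I=\{\tilde F\ge0\},\quad N=|I|,\quad l=\min(N,1/\kappa).$$

*The interval is long.* We claim that

$$l^2\ge\min(1,Y)/(2\kappa).\tag{10}$$

This is clear if $N\ge1/\kappa$, so assume $N<1/\kappa$.

Suppose that $\kappa t^*<1$. Then $\mu\le1.2\kappa/\cosh\kappa B$, and an endpoint $t_e$ of $I$ satisfies $|t_e|<2/\kappa$. Therefore

$$|s_1-s(0)|=|\mu F(t_e)+\varphi(t_e)-\mu t_e|\le\frac{1.5+\cosh2+2.4}{\cosh\kappa B}\le16e^{-\kappa B},$$

contrary to the hypothesis. Hence $\kappa t^*\ge1$. For $t\in I$, we then have

$$|F''(t)|=\kappa\frac{\cosh\kappa t}{\sinh\kappa t^*}\le e\coth(1)\,\kappa\le4\kappa.$$

Taylor's theorem at $t^*$ gives $Y\le2\kappa N^2$, which proves (10). In particular, $N^2\ge\epsilon/(4\kappa)\ge64$.

*The gap.* By concavity, $\tilde F\ge Y/2$ on an interval of length $N/2$. This interval contains at least $N/8$ integers of each parity. By (9),

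$$|\alpha|\mu^{-4}\operatorname{Gap}_\sigma\ge\epsilon^2NY^4/3072.\tag{11}$$

*The correlation.* All constants in this step are absolute. The function $\tilde F$ solves $\tilde F''''=\kappa^2\tilde F''$. Rescaling a subinterval of $I$ of length $l$ to $[0,1]$ turns this equation into $u''''=\nu^2u''$ with $\nu\in[0,1]$.

Solutions depend continuously in $C^4[0,1]$ on $\nu$ and on their four initial values. Nonzero initial values give a nonzero solution. Compactness therefore gives $\|u\|_{C^4}\le C\|u\|_\infty$ uniformly in $\nu$. It follows that $|F^{(k)}|\le CYl^{-k}$ on $I$ for $1\le k\le4$.

Fix $|v|\le1$ and let $P=(F+v)_+^4$. This function is supported in $I$, has a Lipschitz third derivative, and satisfies $|P''''|\le CY^4l^{-4}$ almost everywhere. With $\Delta$ denoting the forward difference,

$$\Big|\sum_j(-1)^jP(j)\Big|=\frac1{16}\Big|\sum_j(-1)^j\Delta^4P(j)\Big|\le\int|P''''|\le CNY^4l^{-4}.$$

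The first inequality uses $\Delta^4P(j)=\int_{[0,1]^4}P''''(j+v_1+\dots+v_4)\,dv_1\cdots dv_4$.

The function $P$ vanishes identically unless $v>1-Y$, and $\int_{v>1-Y}\Lambda\le\min(1,Y)^2$. Hence (7) and (10) give

$$|\alpha|\mu^{-4}|\operatorname{Cor}|\le4C\kappa^2NY^4.$$

Since $\kappa=c_1\epsilon$, comparison with (11) proves the lemma for a small enough absolute $c_1$. ∎

### B.3 Proof of Proposition A.2

For part (a), use the COAP caps with $s_1=A+\frac12$, and let $S=S_*$.

For part (b), use the LP caps, let $S$ be either of $S_+$ and $S_-$, and set $c_0=c_1/8$. There are at most $e^{\kappa B/2}$ given lines. Choose $s_1\in[A+\frac14,A+\frac12]$ so that $\big||s(0)|-s_1\big|>16e^{-\kappa B}$ for every given line with $\alpha\neq0$. This is possible because the excluded values have measure at most $32e^{-\kappa B/2}<\frac14$.

In both cases, set

$$q=(1-\eta)q_0+\eta(q_1+q_2),\qquad\eta=K^{-1/2}.$$

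The caps have disjoint supports, so $q$ is an envelope. We check that $S(q)\ge0$ on each relevant line.

*Deep lines.* By (6) and (8), $(1+|\alpha|)S(q)\ge(1-\eta)-8\eta\ge0$.

*Lines that are neither deep nor flat.* The bulk has nonnegative slack by (6). Each cap either has zero correlation or has nonnegative slack by Lemma B.3 or B.4.

*Flat lines.* Suppose that the line is flat at the top; the other case is symmetric. It is high, and $\operatorname{Cor}(q_2)=0$. For $|j|\le B/2$, we have $s_1-s(j+1+\epsilon/2)\ge\frac3{16}$. Each such term in (9) is therefore at least a constant $c>0$, and $\operatorname{Gap}_\sigma(q_1)\ge cK/|\alpha|$. By Lemma B.3 or B.4, $S(q_1)$ is at least half of this bound. Then (6) gives

$$|\alpha|S(q)\ge\tfrac c2\sqrt K-CL^3\ge0.$$

It remains to bound the mass. We have $\omega\ge1-\eta$ wherever $|t|\le W(s)-2$. For $|s|\le A-1$, we have $W(s)\ge K-2-A\log A$. Hence

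$$1-\mathbb E_\sigma\omega\le\frac3{2A+1}+O\Big(\frac{A\log A}K\Big)+\eta\le\frac2A.\qquad∎$$

## C Upper bounds on the width

### C.1 Proof of Proposition 4.2

Let $f_0(t,s)=\cos(\pi(t-\psi(s)))$. An $\ell_\infty$ perturbation of size $\epsilon$ changes $t-\psi(s)$ by at most $\epsilon+1/L$. For large $K$, the perturbed margin of $f_0$ is therefore at least $\frac12\cos\pi\epsilon$. It suffices to approximate $f_0$ within $o(1)$ on $|t|\le K+1$, $|s|\le A+1$, and then rescale the output.

Expand $e^{-\mathrm i\pi\psi(s)}=\sum_k\hat c_ke^{2\pi\mathrm iks/L}$. Since $|\psi'|\le2L^2$, Parseval's identity gives $\sum_kk^2|\hat c_k|^2\le L^6$. By Cauchy–Schwarz,

$$\sum_k|\hat c_k|\le3L^3,\qquad\sum_{|k|>L^7}|\hat c_k|\le\sqrt{2/L}.$$

Thus $f_0$ is uniformly within $\sqrt{2/L}$ of

$$\sum_{|k|\le L^7}|\hat c_k|\cos(\pi t+2\pi ks/L+\arg\hat c_k).$$

Each argument is affine and ranges over an interval of length $O(K)$. Interpolate each cosine linearly with step $L^{-2}$. This takes $O(KL^2)$ neurons per term and adds a total error of $O(L^3\cdot L^{-4})$. The width is $O(KL^9)$. ∎

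### C.2 Proof of Theorem 4.4

Write $x=(x_1,\bar x)$, and suppose that $|x_1|\le R$ on both classes. By compactness, there are $\gamma>\epsilon$ and $r>0$ such that any two points $x,\xi$ of opposite classes satisfy

$$|x_1-\xi_1|\ge2\gamma\quad\text{or}\quad\|\bar x-\bar\xi\|_2\ge r.\tag{12}$$

We will order the data by a convex potential. For each point, we then build a neuron that is certifiably active near it, and certifiably inactive on opposite-class points of lower potential.

**The potential** In this proof, define $\kappa$ by $\tanh\kappa\gamma=\epsilon/\gamma$. For a data point $\xi$, let

$$\sigma_\xi=\frac{\sinh(\kappa\xi_1)\sinh(2\kappa\gamma)}{2\gamma},\qquad g_\xi(t)=\cosh\kappa t-\cosh\kappa\xi_1-\sigma_\xi(t-\xi_1)-2\epsilon|\sigma_\xi|.$$

The addition formulas give

$$g_\xi(\xi_1\pm2\gamma)=2\sinh^2(\kappa\gamma)\,e^{-\kappa|\xi_1|}\ \ge\ \zeta:=2\sinh^2(\kappa\gamma)\,e^{-\kappa R}.$$

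The function $g_\xi$ is convex and $g_\xi(\xi_1)\le0$. Hence $g_\xi(t)\ge\zeta$ whenever $|t-\xi_1|\ge2\gamma$. For all other $t$,

$$g_\xi(t)\ge-M,\qquad M:=(1+2\sinh2\kappa\gamma)\cosh\kappa R.$$

Put $\eta=r^2/(M+\zeta)$. By (12), points of opposite classes satisfy

$$\|\bar x-\bar\xi\|_2^2+\eta g_\xi(x_1)\ge\eta\zeta.\tag{13}$$

The potential is $\Phi(x)=\|\bar x\|_2^2+\eta\cosh\kappa x_1$.

**The neurons** Define

$$\hat z_\xi(x)=2\bar\xi^\top(\bar x-\bar\xi)+\eta\sigma_\xi(x_1-\xi_1)+\eta\epsilon|\sigma_\xi|+\eta\zeta/2.$$

Its lower pre-activation bound satisfies $\ell_\xi(\xi)=\eta\zeta/2$. Its upper bound is

$$u_\xi(x)=\Phi(x)-\Phi(\xi)-\|\bar x-\bar\xi\|_2^2-\eta g_\xi(x_1)+\eta\zeta/2.$$

For $x$ in the class opposite to $\xi$, inequality (13) gives

$$u_\xi(x)\le\Phi(x)-\Phi(\xi)-\eta\zeta/2.\tag{14}$$

**The network** Let $\mathrm{Lip}$ be a common Lipschitz constant of $\Phi$ and all the $\hat z_\xi$ on the convex hull of the data. Choose a finite $\eta\zeta/(4\,\mathrm{Lip})$-net inside each class. List all net points $\xi^1,\dots,\xi^m$ in nondecreasing order of $\Phi$, with labels $y_1,\dots,y_m$. For $\Gamma\ge1$, set

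$$f(x)=\sum_{i=1}^my_i\,\Gamma^i\operatorname{ReLU}(\hat z_{\xi^i}(x)).$$

Let $x\in X_y$, and let $\xi^i$ be a nearest net point of the same class. Then $\ell_{\xi^i}(x)\ge\eta\zeta/4$ and $\Phi(x)\le\Phi(\xi^i)+\eta\zeta/4$.

By (14), every neuron $k>i$ of the opposite class is certifiably inactive at $x$. Neurons of the same class contribute nonnegatively to the IBP margin. If $\bar u\ge0$ bounds all upper pre-activation bounds on the data, then

$$J^{\rm IBP}(x,y)\ge\Gamma^{i-1}\big(\Gamma\eta\zeta/4-m\bar u\big).$$

This is at least $1$ for all large $\Gamma$, uniformly in $x$.

**The width on $\mathcal D_K$** We use only the first two coordinates. Condition (12) holds with $r=1$ and $\gamma=\frac12-\frac1L$, and we can take $R=K$. Then

$$\kappa=2\operatorname{artanh}(2\epsilon)+o(1),\qquad\eta\zeta\ge ce^{-2\kappa K},\qquad\mathrm{Lip}=O(L^{11}).$$

The support is a union of polynomially many segments of polynomial length in $K$. The nets can therefore be chosen with $K^{O(1)}e^{2\kappa K}$ points, which is the stated bound. ∎
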